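\documentclass[11pt,a4paper]{amsart}
\usepackage{amsmath,amssymb,amsthm,url}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{{\mathbb C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\renewcommand{\Re}{\operatorname{Re}}

\title[A short proof of the bivariate Crouzeix-Palencia bound]{A short proof of the bivariate Crouzeix-Palencia bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $A,B$ be square matrices with numerical ranges $W(A),W(B)$, and let $F$ be a matrix-valued function analytic near $W(A)\times W(B)$. Crouzeix and Kressner proved that the spectral norm of the bivariate matrix function $F\{A,B\}$ is at most $(1+\sqrt2)^2$ times the maximum of $\|F\|_2$ on $W(A)\times W(B)$. We give a short, self-contained proof of this theorem. It uses Cauchy's theorem on a convex polygon, the triangle inequality and a first-order variation. Neither boundary values of Cauchy transforms nor conformal maps are needed. The argument yields the original constant, not the optimal constant $4$ that follows from the recent solution of the complete Crouzeix conjecture.
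\end{abstract}

\maketitle

\section{Introduction}

For $A\in\C^{n\times n}$, let
\[
 W(A):=\{v^*Av:\ v\in\C^n,\ \|v\|_2=1\}
\]
be its numerical range, a compact convex set that contains the eigenvalues of $A$. Throughout, $\|\cdot\|_2$ stands for the Euclidean or the spectral norm, and $\|F\|_E:=\max_{z\in E}\|F(z)\|_2$ for a compact set $E$. Crouzeix and Palencia~\cite{CP} established the bound
\begin{equation}\label{eq:uni}
 \|F(A)\|_2\le(1+\sqrt2)\,\|F\|_{W(A)}
\end{equation}
for scalar functions $F$ analytic near $W(A)$, and they stated that it persists for matrix-valued $F$.

Crouzeix and Kressner~\cite{CK} considered two matrices $A,B$ and a function $F$ with values in $\C^{m\times p}$ that is analytic near $W(A)\times W(B)$. The associated bivariate matrix function is
\begin{equation}\label{eq:def}
 F\{A,B\}:=-\frac1{4\pi^2}\oint_{\Gamma_A}\oint_{\Gamma_B}F(x,y)\otimes(yI-B)^{-1}\otimes(xI-A)^{-1}\dd y\dd x,
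\end{equation}
where the contours $\Gamma_A,\Gamma_B$ closely surround $W(A),W(B)$. Their main result~\cite[Theorem 3.1]{CK} is
\begin{equation}\label{eq:main}
 \|F\{A,B\}\|_2\le(1+\sqrt2)^2\,\|F\|_{W(A)\times W(B)}.
\end{equation}
They obtain it from two applications of the matrix-valued form of~\eqref{eq:uni}, which is where all the difficulty lies. That form is proved in three steps. First, by~\cite[Lemma 2.1]{CP}, the Cauchy transform $G$ of $F^*$ on a smooth convex domain extends continuously to the boundary and is no larger than $F$ in the supremum norm. Second, $F(A)+G(A)^*$ is estimated. Third, $G(A)$ is eliminated by an argument of Ransford and Schwenninger~\cite{RS}.

The aim of this note is a simpler proof of~\eqref{eq:main}, in which $G$ does not occur. For a unit vector $u$ and a point $\sigma$ on a convex polygon around $W(A)$, we split
\[
 F(A)u=\big(F(\sigma)\otimes I\big)u-\big(F(\sigma)\otimes I-F(A)\big)u
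\]
and apply the triangle inequality in a weighted $L^2$ space on the polygon. If $\|F\|_2\le1$ there, the first term contributes at most $1$. The squared norm of the second term turns out to be $\Re u^*Q(A)u$, for a function $Q$ that is analytic wherever $F$ is. When $A$ is replaced by a point of the polygon, the same expression is at most $2^2\cdot\pi/(2\pi)=2$, because a convex polygon is seen from each of its points under an angle of at most $\pi$. For an extremal vector $u$ this bound carries over to $A$, and the two contributions add up to $1+\sqrt2$.

Since $Q$ is analytic across the contour, no singular integral, jump relation or maximum principle is involved, and the contour need not be smooth. We take for granted only the convexity of $W(A)$, elementary complex analysis and the basic rules for matrix functions. The proof occupies Sections~\ref{sec:uni} and~\ref{sec:bi}; Section~\ref{sec:appl} recalls two consequences from~\cite{CK}.

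\subsubsection*{Related work}
Several of our ingredients are known. The positive weight is the double-layer kernel introduced into the subject by Delyon and Delyon~\cite{DD}. The angle bound is classical and also underlies~\cite[Lemma 2.1]{CP}. For scalar functions, Bickel et al.~\cite[Theorem 4.5]{BGGRSW} showed that $f\mapsto u^*f(A)u$ is given by a probability measure when $u$ is extremal; the variation in the proof of Theorem~\ref{thm:uni} is a matrix-valued form of this observation. The closest earlier proof of~\eqref{eq:uni} is that of Schwenninger and de Vries~\cite[Theorem 11]{SdV}, who combine this measure with~\cite[Lemma 2.1]{CP} in the scalar case. Lorist and Schwenninger~\cite{LS} work in the same weighted $L^2$ space as we do, and their Remark~2(i) is a scalar relative of Lemma~\ref{lem:matrix} below, expressed through the Cauchy transform. What appears to be new is the use of the function $Q$ and of its two representations~\eqref{eq:Qz} and~\eqref{eq:QA}, which make all information about that transform unnecessary.

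The constant in~\eqref{eq:uni} is no longer the best known. Jin~\cite{Jin} and Lorist and Schwenninger~\cite{LS} lowered it to $2$ for scalar functions, by arguments that do not directly extend to matrix-valued ones; see~\cite[Sec. 3(iv)]{LS}. The matrix-valued inequality with constant $2$ was then proved in a preprint by OpenAI~\cite{OpenAI}. Used twice, it gives~\eqref{eq:main} with constant $4$, which is optimal by an example in~\cite{CK}. That proof relies on analytic convex neighborhoods of $W(A)$, the continuation of their exterior conformal maps across the boundary, and estimates for Faber expansions. Ours needs none of these tools, but does not reach the constant $4$.

\section{Norm estimates in one variable}\label{sec:uni}

Let $A\in\C^{n\times n}$ and let $\Omega\subset\C$ be an open convex set containing $W(A)$. We fix a convex polygon $\Gamma\subset\Omega$, oriented counterclockwise, that has $W(A)$ in its interior. It can be taken arbitrarily close to $W(A)$: cover $W(A)$ by finitely many small open squares centered in $W(A)$ and take the boundary of their convex hull. Away from the vertices, $\mathrm{d}\sigma=\ii\nu\dd s$, where $s$ is arclength and $\nu$ is the outer unit normal at $\sigma\in\Gamma$. By convexity,
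\begin{equation}\label{eq:convex}
 \Re\big(\bar\nu(\sigma-z)\big)\ge0\qquad\text{for all $z$ on or inside $\Gamma$}.
\end{equation}
For matrices we write $\Re M:=(M+M^*)/2$ and use $\preceq$ for the semidefinite order.

For an analytic function $F=[f_{ij}]:\Omega\to\C^{m\times p}$, the block matrix $F(A)=[f_{ij}(A)]$ is given by
\begin{equation}\label{eq:cauchy}
 F(A)=\frac1{2\pi\ii}\oint_\Gamma F(\sigma)\otimes R_\sigma\dd\sigma,\qquad R_\sigma:=(\sigma I-A)^{-1}.
\end{equation}
The map $F\mapsto F(A)$ respects sums and products and sends a constant $C$ to $C\otimes I$.

The divided difference
\begin{equation}\label{eq:dd}
 F[\sigma,z]:=\int_0^1F'\big(z+t(\sigma-z)\big)\dd t
\end{equation}
is analytic on $\Omega\times\Omega$ and satisfies $(\sigma-z)F[\sigma,z]=F(\sigma)-F(z)$. Consequently,
\begin{equation}\label{eq:Q}
 Q_F(z):=\frac1{2\pi\ii}\oint_\Gamma F(\sigma)^*F[\sigma,z]\dd\sigma\ \in\C^{p\times p}
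\end{equation}
is analytic on all of $\Omega$. By Cauchy's theorem,
\begin{equation}\label{eq:zero}
 \oint_\Gamma F[\sigma,z]\dd\sigma=0,\qquad z\in\Omega,
\end{equation}
so any matrix independent of $\sigma$ may be subtracted from $F(\sigma)^*$ in~\eqref{eq:Q}. We exploit this twice, first at a point of $\Gamma$ and then at $A$.

\begin{lemma}\label{lem:point}
If $\|F\|_\Gamma\le1$, then $\Re Q_F(z)\preceq2I$ for every $z\in\Gamma$.
\end{lemma}

\begin{proof}
Subtracting $F(z)^*$ gives
\begin{equation}\label{eq:Qz}
 Q_F(z)=\frac1{2\pi\ii}\oint_\Gamma\big(F(\sigma)-F(z)\big)^*\big(F(\sigma)-F(z)\big)\frac{\mathrm{d}\sigma}{\sigma-z},
\end{equation}
with an integrand that remains continuous at $\sigma=z$. As $\sigma$ runs through $\Gamma\setminus\{z\}$, the angle $\arg(\sigma-z)$ is nondecreasing by~\eqref{eq:convex}. It increases by at most $\pi$, since $\Gamma$ lies on one side of a line through $z$. Thus, for every unit vector $w\in\C^p$,
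\[
 \Re w^*Q_F(z)w=\frac1{2\pi}\int_{\Gamma\setminus\{z\}}\big\|\big(F(\sigma)-F(z)\big)w\big\|_2^2\dd\arg(\sigma-z)\le\frac{4\pi}{2\pi}=2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:matrix}
If $\|F\|_\Gamma\le1$, then every unit vector $u\in\C^{pn}$ satisfies $\Re u^*Q_F(A)u\ge0$ and
\[
 \|F(A)u\|_2\le1+\sqrt{\Re u^*Q_F(A)u}.
\]
\end{lemma}

\begin{proof}
The weight $\mu(\sigma):=\frac1{2\pi}\Re(\nu R_\sigma)$ is positive semidefinite, because
\[
 (\sigma I-A)^*\Re(\nu R_\sigma)\,(\sigma I-A)=\Re\big(\bar\nu(\sigma I-A)\big)\succeq0
\]
by~\eqref{eq:convex} with $z\in W(A)$. Hence
\[
 N(v)^2:=\Re\frac1{2\pi\ii}\oint_\Gamma v(\sigma)^*(I\otimes R_\sigma)v(\sigma)\dd\sigma=\int_\Gamma v^*(I\otimes\mu)v\dd s
\]
defines a seminorm $N$ on continuous functions $v:\Gamma\to\C^{mn}$. Formula~\eqref{eq:cauchy} for the function $1$ gives $\int_\Gamma\mu\dd s=I$, so $N(v)=\|v\|_2$ for constant $v$.

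Put $D(\sigma):=F(\sigma)\otimes I-F(A)$. The value at $A$ of $z\mapsto F[\sigma,z]$ is $(I\otimes R_\sigma)D(\sigma)$. We evaluate~\eqref{eq:Q} and~\eqref{eq:zero} at $A$, exchanging the order of integration, and subtract $F(A)^*$ from $(F(\sigma)\otimes I)^*$. This yields
\begin{equation}\label{eq:QA}
 Q_F(A)=\frac1{2\pi\ii}\oint_\Gamma D(\sigma)^*(I\otimes R_\sigma)D(\sigma)\dd\sigma,
\end{equation}
and therefore $\Re u^*Q_F(A)u=N(Du)^2$. Moreover, $F^*F\preceq I$ on $\Gamma$ implies
\[
 N\big((F\otimes I)u\big)^2=\int_\Gamma u^*(F^*F\otimes\mu)u\dd s\le\int_\Gamma u^*(I\otimes\mu)u\dd s=1.
\]
The triangle inequality now shows
\[
 \|F(A)u\|_2=N\big((F\otimes I)u-Du\big)\le1+N(Du).\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:uni}
Let $\Omega$ be an open convex set containing $W(A)$ and let $F:\Omega\to\C^{m\times p}$ be analytic. Then
\[
 \|F(A)\|_2\le(1+\sqrt2)\,\|F\|_{W(A)}.
\]
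\end{theorem}

\begin{proof}
Let $K$ be the supremum of $\|F(A)\|_2$ over all analytic $F:\Omega\to\C^{m\times p}$ with $\|F\|_\Gamma\le1$. By~\eqref{eq:cauchy}, $0<K<\infty$. Choose such functions $F_k$ for which $F_k(A)$ converges to a matrix $T$ of norm $K$, and a unit vector $u$ with $T^*Tu=K^2u$.

Let $Q:\Omega\to\C^{p\times p}$ be any analytic function with $\Re Q\preceq2I$ on $\Gamma$. For $t>0$ we have $\|F_k(I+tQ)\|_\Gamma^2\le1+4t+t^2\|Q\|_\Gamma^2$. The definition of $K$ and the limit $k\to\infty$ give
\[
 \big\|T\big(I+tQ(A)\big)u\big\|_2^2\le K^2\big(1+4t+t^2\|Q\|_\Gamma^2\big).
\]
The left-hand side equals $K^2\big(1+2t\Re u^*Q(A)u\big)+O(t^2)$. Letting $t\to0$, we find
\[
 \Re u^*Q(A)u\le2.
\]
By Lemma~\ref{lem:point}, this applies to each of the functions $Q_{F_k}$. Lemma~\ref{lem:matrix} then gives $\|F_k(A)u\|_2\le1+\sqrt2$ for all $k$, whence $K=\|Tu\|_2\le1+\sqrt2$.

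We have shown that $\|F(A)\|_2\le(1+\sqrt2)\|F\|_\Gamma$ for every analytic $F$. It remains to shrink $\Gamma$ to $W(A)$ and to use the continuity of $F$.
\end{proof}

\section{Norm estimate in two variables}\label{sec:bi}

Let $\Omega_A,\Omega_B$ be open convex sets containing $W(A),W(B)$, respectively. By compactness, every neighborhood of $W(A)\times W(B)$ contains a product of two such sets. For $F$ analytic on $\Omega_A\times\Omega_B$, we take for $\Gamma_A\subset\Omega_A$ and $\Gamma_B\subset\Omega_B$ in~\eqref{eq:def} polygons as in Section~\ref{sec:uni}. By Cauchy's theorem, the choice does not matter. In the setting of~\cite{CK}, where the two domains are smooth and bounded and $F$ is continuous on the closure of their product, integrating over $\partial\Omega_A$ and $\partial\Omega_B$ gives the same matrix.

\begin{theorem}\label{thm:main}
Let $A\in\C^{n_A\times n_A}$ and $B\in\C^{n_B\times n_B}$, let $\Omega_A,\Omega_B$ be as above, and let $F:\Omega_A\times\Omega_B\to\C^{m\times p}$ be analytic. Then
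\[
 \|F\{A,B\}\|_2\le(1+\sqrt2)^2\,\|F\|_{W(A)\times W(B)}.
\]
\end{theorem}

\begin{proof}
As in~\cite{CK}, we treat one variable at a time. The function
\[
 H(x):=\frac1{2\pi\ii}\oint_{\Gamma_B}F(x,y)\otimes(yI-B)^{-1}\dd y
\]
is analytic on $\Omega_A$, and $H(A)=F\{A,B\}$ by~\eqref{eq:def} and~\eqref{eq:cauchy}. For fixed $x$, the matrix $H(x)$ is the value of $F(x,\cdot)$ at $B$. Theorem~\ref{thm:uni}, applied to $A$ and then to $B$, yields
\[
 \|H(A)\|_2\le(1+\sqrt2)\max_{x\in W(A)}\|H(x)\|_2\le(1+\sqrt2)^2\,\|F\|_{W(A)\times W(B)}.\qedhere
\]
\end{proof}

\section{Application to multivariate functions and derivatives}\label{sec:appl}

The following two consequences are due to Crouzeix and Kressner~\cite[Secs. 4 and 5]{CK}.

For square matrices $A_1,\dots,A_d$ and a matrix-valued function $F$ analytic near $W(A_1)\times\dots\times W(A_d)$, define $F\{A_1,\dots,A_d\}$ as the value at $A_1$ of the function $x\mapsto F(x,\cdot)\{A_2,\dots,A_d\}$. Theorem~\ref{thm:uni} and induction on $d$ give
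\[
 \|F\{A_1,\dots,A_d\}\|_2\le(1+\sqrt2)^d\,\|F\|_{W(A_1)\times\dots\times W(A_d)}.
\]

The second consequence concerns the Fr\'echet derivative $Df\{A\}$ of the map $X\mapsto f(X)$ at $A$, measured in the operator norm induced by the Frobenius norm.

\begin{corollary}
If the scalar function $f$ is analytic near $W(A)$, then
\[
 \|Df\{A\}\|_2\le(1+\sqrt2)^2\,\|f'\|_{W(A)}.
\]
\end{corollary}

\begin{proof}
After vectorization, $Df\{A\}$ is the matrix $g\{A,A^T\}$ with $g(x,y):=f[x,y]$; see~\cite{Kressner}. We have $W(A^T)=W(A)$, and $\|g\|_{W(A)\times W(A)}\le\|f'\|_{W(A)}$ by~\eqref{eq:dd} and convexity. The claim thus follows from Theorem~\ref{thm:main}.
\end{proof}

\end{document}
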